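# SPHERICAL GRIDS WITH POLYLOGARITHMICALLY MANY STENCILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planar convolution applies one table of weights at every pixel. On the sphere, neighborhoods differ from point to point, so gauge equivariant implementations compute a separate table for each of the $N$ grid points. The symmetries of a quasi-uniform grid cannot reduce this number below order $\sqrt N$. We show that far more sharing is possible. For filters whose radius is a fixed multiple of the grid spacing, we construct arbitrarily fine quasi-uniform grids on which only $(\log N)^{O(1)}$ distinct tables occur. The sharing is exact, and includes the parallel transporters. Conversely, every quasi-uniform grid needs $\Omega(\log N)$ tables once the filter radius is at least twice the covering radius. If neighborhoods need only agree to relative precision $\eta$, the same bounds hold for the number of neighborhood shapes, with $N$ replaced by $\min(N,1/\eta)$. The construction is asymptotic, and its constants are too large for direct use.

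## 1 INTRODUCTION

Weather fields, sky maps and panoramic images are functions on the sphere, and they are sampled at ever higher resolutions. The Gauge Equivariant Spherical CNN of Kicanaoglu et al. (2019) processes such data with local, anisotropic filters that use the exact geometry of the sphere. In the continuum, it applies the same filter everywhere.

This uniformity does not survive discretization. The neighbors of different grid points lie in different relative positions, and Kicanaoglu et al. therefore store a copy of their basis kernels for every point. They attribute this to the absence of fine homogeneous grids on the sphere. The remark raises a quantitative question: *how many different neighborhoods must a spherical grid have?*

The icosphere and HEALPix have symmetry groups of bounded order, so symmetry saves only a constant factor there. Grids made of latitude rings can do with $O(\sqrt N)$ neighborhoods. This is the limit of what symmetry can give, and we know of no earlier quasi-uniform construction that does better.

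We show that the answer is polylogarithmic. For quasi-uniform grids and filters with a bounded number of neighbors, we prove that *(i)* $(\log N)^{O(1)}$ neighborhoods suffice, *(ii)* $\Omega(\log N)$ are necessary when the filter radius is at least twice the covering radius, and *(iii)* at fixed precision, the number required stays bounded as the resolution grows and is polylogarithmic in the inverse precision.

The construction rests on a geometric observation. A thin strip between two great circles, whatever their exact position, can be filled away from its ends by two fans whose angles are integer multiples of a fixed small unit. These fans can be assembled exactly from a small catalogue of pieces. Everything that is particular to the strip is then confined to four much smaller cells, on which we recurse.

## 2 RELATED WORK

**Spherical CNNs.** Cohen et al. (2019) regain planar weight sharing by replacing the sphere with the icosahedron. Kicanaoglu et al. (2019) keep the sphere and precompute the geometry of every neighborhood. Williamson et al. (2026) work on HEALPix (Górski et al., 2005) and recompute this geometry in each forward pass to save memory. Coors et al. (2018) and Ocampo et al. (2023) use latitude-longitude grids, where the geometry repeats along each ring.

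**Homogeneity and Tilings.** The sphere is not a limit of finite homogeneous spaces (Gelander, 2013; Benjamini et al., 2017), a fact with roots in Turing (1938). Angle equations and Euler's formula have been used to restrict spherical tilings since Sommerville (1923). Our lower bound combines them with the standard determinant bound for integer linear systems. Euclidean point sets with finitely many local patterns were studied by Lagarias (1999). Hierarchies whose tiles change from level to level appear in Frank & Sadun (2014), and we use a hierarchy of this kind on a curved surface.

**Geometric Modeling.** Singh & Schaefer (2010) and Fu et al. (2010) use numerical optimization to approximate surfaces with few panel shapes. Our results give asymptotic bounds for the exact version of this problem for well-shaped triangulations of the sphere.

## 3 WEIGHT SHARING ON SPHERICAL GRIDS

### 3.1 GRIDS, STENCILS & TABLES

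A set is *$\varepsilon$-separated* if distinct points are at distance at least $\varepsilon$, and *$\varepsilon$-dense* if every point of the ambient space is within $\varepsilon$ of it. An *$(h,\mu)$-grid* is an $h$-separated, $\mu h$-dense subset $\mathcal V$ of the unit sphere. For fixed $\mu$ we call such grids quasi-uniform. They have $N\asymp h^{-2}$ points. Given $\lambda\ge1$, the *stencil* $\mathcal N(p)$ consists of the grid points within $\lambda h$ of $p$.

A gauge assigns an oriented orthonormal tangent frame to each point. It expresses $\log_p q$ as a vector $v_{pq}\in\mathbb R^2$, and parallel transport from $q$ to $p$ as a rotation $r_{p\leftarrow q}$. For orthogonal representations $\rho_{\rm in},\rho_{\rm out}$ of $\mathrm{SO}(2)$, the gauge equivariant convolution is

$$K\star f(p)=\int_{\mathbb R^2}K(v)\,\rho_{\rm in}(r_{p\leftarrow q_v})\,f(q_v)\,dv,\qquad q_v=\exp_p v, \tag{1}$$

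where $K(r^{-1}v)=\rho_{\rm out}(r^{-1})K(v)\rho_{\rm in}(r)$. It is discretized as

$$\sum_{q\in\mathcal N(p)}\hat K(p,q)f(q). \tag{2}$$

We call the set $\{(v_{pq},r_{p\leftarrow q}):q\in\mathcal N(p)\}$ the *table* of $p$. In both schemes of Kicanaoglu et al., with and without interpolation, the table determines the matrices $\hat K(p,\cdot)$ for every kernel. Points with equal tables can therefore share them.

Symmetry alone leaves $\Omega(\sqrt N)$ tables. Indeed, a finite subgroup of $\mathrm O(3)$ either has order at most 120 or contains a cyclic rotation group of index at most 4. If this cyclic group preserves the grid, the orbit of a point near its equator shows that its order is $O(1/h)$. The grid thus has $\Omega(1/h)$ orbits.

To allow for finite precision, call a finite set $T\subset\mathbb R^2$ a *template*. A stencil is *$\eta$-close* to $T$ if, in some frame at $p$, there is a bijection $t:\mathcal N(p)\to T$ with $\|v_{pq}-h\,t(q)\|\le\eta h$ for all $q$. Points with equal tables have a common template with $\eta=0$.

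### 3.2 MAIN RESULTS

Below, $C$ and $\mu_0$ are absolute constants, $0\le\eta\le1/4$, and $h$ is smaller than a threshold that depends only on $\lambda$ and $\mu$.

**Theorem 1.** *For every $\lambda\ge1$ there is an $(h,2)$-grid, with a gauge, on which at most $A_\lambda(\log N)^C$ distinct tables occur.*

**Theorem 2.** *Let $\mu\ge1$ and $\lambda\ge2\mu$. If every stencil of an $(h,\mu)$-grid is $\eta$-close to one of $k$ templates, then*
$$k\ge c_{\lambda,\mu}\log\frac1{\eta+h},\qquad c_{\lambda,\mu}>0.$$
*In particular, in every gauge the grid has $\Omega(\log N)$ distinct tables.*

**Theorem 3.** *For every $\lambda\ge1$ there is an $(h,\mu_0)$-grid in which every stencil is $\eta$-close to one of at most $A_\lambda\big(\log\frac1{\eta+h}\big)^C$ templates.*

Theorem 1 is proved in Sections 4 and 5, Theorem 2 in Section 6, and Theorem 3 in Appendix C.

### 3.3 EQUIVARIANCE TO SO(3)

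The convolution (1) commutes with rotations of the sphere. On our grids it can be discretized to any order without losing the sharing.

**Corollary 4.** *Let $s\ge1$ be an integer and $\lambda=10s^2$. Let $K$ be an integrable kernel as in (1), supported in $\|v\|\le\lambda h$. On the grid of Theorem 1 there is an exactly gauge equivariant scheme (2) whose matrices depend only on $K$ and the table. At each grid point it differs from (1) by at most $A_s\|K\|_{L^1}h^s\|\nabla^sf\|_\infty$, for every $C^s$ field $f$.*

The proof is in Appendix D. The resulting layer is local and anisotropic, runs in $O(N)$ time, is rotation equivariant to order $h^s$ on smooth fields, and stores polylogarithmically many matrices. Each point still needs its list of neighbors and the index of its table.

## 4 HIERARCHICAL DISSECTION OF THE SPHERE

In Sections 4 and 5 the sphere has radius $R$, larger than an absolute constant. Implied constants are absolute. Put

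$$m=\lceil11\log_2R\rceil,\qquad L=2m,\qquad B=L^{1000},\qquad \delta=\pi2^{-m}\le R^{-10},\qquad\gamma=\tfrac1{10}.$$

The word *few* means at most $L^{O(1)}$.

### 4.1 DIGITS

The following set has few elements:

$$\mathcal D=\{2^i:|i|\le m\}\cup\{2^i+2^j:-m\le j<i\le m\}.$$

It lets us expand a number in binary without using any very small terms.

**Lemma 5.** *Let $1/R\le x\le R$ and $k\in\{L,L^{20}\}$. Then $x$ is the sum of a remainder in $[0,2^{-m})$ and fewer than $2k$ elements of $\mathcal D$, each in $(x/2k,\,2x/k]$. If $x$ is a multiple of $2^{-m}$, the remainder is zero.*

*Proof.* Let $\beta$ be the largest power of two not exceeding $x/k$. Write $x=n\beta+x'$ with $k\le n<2k$ and $0\le x'<\beta$. The binary expansion of $x'$ has at most $2m\le n$ terms of size at least $2^{-m}$. Add each of them to a different copy of $\beta$. $\square$

### 4.2 FANS, BOXES & STRIPS

A *cell* is a closed disc in a hemisphere, bounded by four minor circular arcs. These are its *sides*, and their endpoints are its *vertices*. The *radius* of a side is the geodesic radius of its circle, which is $\pi R/2$ for a great circle. A *dissection* writes a region as a union of cells with disjoint interiors. The cells need not meet vertex to vertex.

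**Fans.** A fan of length $\ell\le\pi R/4$ and angle $\alpha\le\pi/2$ is the region $\{\ell\le r\le2\ell,\ 0\le\varphi\le\alpha\}$ in geodesic polar coordinates about a point, its apex. We always require $\alpha$ to be a multiple of $\delta$. The fan is *wide* if $\alpha\ell\ge\ell^\gamma/10$. It is *thin* if $\ell^\gamma/(20L)\le\alpha\ell<\ell^\gamma/10$ and $\alpha/\pi\in\mathcal D$.

**Boxes.** A box of *format* $(a,b)$, with $a\le b$, is a cell with two properties. Its sides have radius at least $b^5$. In the gnomonic chart centered at one of its points, its vertices are within $1/(ab)$ of those of a Euclidean $a\times b$ rectangle. The format is *balanced* if $a\ge b^\gamma$. We write $\{u,u'\}$ for the format obtained by sorting $u$ and $u'$. Boxes of the same format need not be congruent.

**Strips.** Given a great circle, regarded as the equator, use the coordinates $t=R\cdot\text{longitude}$ and $y=R\tan(\text{latitude})$. Suppose that

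$$b\le R/100,\qquad b^\gamma/2\le w\le b^{1/6},\qquad |w'/w-1|\le1/100.$$

A strip with data $(b,w,w')$ is a cell whose vertices, in such coordinates, are within $w^2/b$ of $(0,\pm w/2)$ and $(b,\pm w'/2)$. Its two long sides must be geodesic, and its two short sides must have radius at least $b$.

**Lemma 6 (two fans).** *Let $b$ exceed an absolute constant, and put $H=b^\gamma$. Every strip with data $(b,w,w')$ has a dissection into two wide fans of length $b-2H$ and four boxes. The boxes have balanced formats $\{u,H\}$, where the four numbers $u\in[w/4,w]$ depend only on $b,w,w'$ and $R$.*

The proof is in Appendix A. We draw a third great circle along the strip. It meets the extension of one long side beyond one end, and that of the other long side beyond the other end. The two crossings are the apexes. The third circle has two degrees of freedom, which we use to make both crossing angles multiples of $\delta$.

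### 4.3 THE DISSECTION RULES

First cut each hemisphere along the circles of radius $\pi R/4,\pi R/8,\dots$ about its pole, stopping at the first radius below $B$. Cut each annulus into four wide fans of angle $\pi/2$. Regard each remaining polar cap as a cell with four equal sides.

The polar caps, the fans with $\ell<B$ and the boxes with $b<B$ are *leaves*. Every other cell is dissected into *children* by one of the rules below. Each box is labeled *raw* or *standard* when it is created. Raw boxes satisfy $a\ge b^\gamma/4$, and standard boxes have balanced formats.

**(R1) Wide fan.** Apply Lemma 5 to $\alpha/\pi$ with $k=L$, and cut along rays from the apex. The children are fans of the same length. Their angles lie in $\pi\mathcal D$ and exceed $\alpha/(2L)$, so each is wide or thin.

**(R2) Thin fan.** Apply Lemma 5 to $\ell$ with $k=L^{20}$, and cut along geodesics perpendicular to the bisector of the fan. This gives strips with lengths $b\in\mathcal D$. Apply Lemma 6 to each. The children are the resulting wide fans and boxes, and the boxes are labeled raw.

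**(R3) Raw box.** Apply Lemma 5 to $a$ with $k=L$ and to $b$ with $k=L^{20}$. Cut along the corresponding lines of the gnomonic chart, parallel to the sides of the rectangle. The children are standard boxes with formats in $\mathcal D\times\mathcal D$.

**(R4) Standard box.** Put $H=b^\gamma$, $w=H/2$ and $a'=(a-w)/2$. On each of the two long sides, take the central subarc of length $b-2H$. At its endpoints erect inward geodesic normals of length $a'$, and join their tips by a geodesic. We call the enclosed cell a *plate* and label it as a raw box.

Extend the inner sides of the two plates to the short sides of the box. This leaves a box of format $\{a',H\}$ at each end of each plate. Between the two extended lines lies a strip with data $(b,w,w)$, to which we apply Lemma 6. The children are two plates, two wide fans and eight further boxes, which are labeled standard.

Appendix B checks that these rules produce cells of the stated kinds.

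### 4.4 COUNTING THE CELLS

Two cells have the same *type* if they are congruent and have the same kind, label and format. For each type we fix a model cell, one dissection of the model, and an isometry from the model of each child onto that child. We use these choices throughout the hierarchy, whose root is the sphere at depth 0.

**Proposition 7.** *The hierarchy has the following properties.*

1. *Few types occur, and each cell has few children.*
2. *The depth is at most $L$, and leaves have diameter $O(B)$.*
3. *Let $z$ lie on a side of a cell $Q$, at distance at least $10L^2$ from its vertices. In the ball of radius $L^2$ about $z$, the cell $Q$ coincides with one of the two spherical caps bounded by the circle of that side.*

*Proof.* Only cells of length at least $B$ are dissected, and $B^\gamma=L^{100}$. The rules therefore produce only cells whose opposite sides are at least $L^{90}$ apart and whose sides have radius at least $L^{90}$. Each cell is a polar cap, a rectangle in polar coordinates, or a box. Property 3 follows.

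Every child has at most $2/3$ of the area of its parent, and every cell has area at least 1. The depth is thus at most $\log_{3/2}(4\pi R^2)\le L$. The bounds on the leaves and on the number of children are immediate.

It remains to count types. We do this in an order that avoids circularity.

*Chains of standard boxes.* In (R4), the formats of the eight standard children depend only on the format $(a,b)$ of the parent. The product of the two entries of each is at most
$$ab^\gamma\le(ab)^{(1+\gamma)/2}=(ab)^{0.55}.$$
An unbroken chain of standard boxes therefore has length $O(\log\log R)=O(\log L)$. A standard box has at most $8^{O(\log L)}$ descendants along such chains, and this is few.

*Standard formats.* Every chain begins with a child of a raw box, whose format is in $\mathcal D\times\mathcal D$. Hence few standard formats occur.

*Lengths and radii.* The length of a fan is either one of the initial lengths or has the form $b-2b^\gamma$, where $b$ belongs to $\mathcal D$ or to a standard format. So few lengths occur. Every side is geodesic or lies on an arc of a fan, so few radii occur.

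*Thin fans and plates.* A thin fan is determined by its length and an angle in $\pi\mathcal D$. A plate is determined by the format of its parent, the radius of the side it rests on, and the side of that circle on which it lies. Both have few types.

*Raw boxes.* These are plates or children of thin fans, so they have few types.

*Standard boxes.* These are reached along chains from the children of raw boxes, so they have few types.

*Wide fans.* Each is initial, or has its angle in $\pi\mathcal D$, or is a child of a thin fan or a standard box. So they too have few types. $\square$

## 5 FROM THE DISSECTION TO A GRID

### 5.1 A DENSE SET WITH FEW SHORT DISTANCES

It is not enough to sample each leaf. Two leaves on opposite sides of a long cut can be in many relative positions. We therefore give each cell a margin that grows with its depth, so that only consecutive generations ever meet.

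**Proposition 8.** *The sphere of radius $R$ contains a finite 1-dense set $Y$ in which few distinct distances of size at most 20 occur.*

*Proof.* **Owners.** The *core* of a cell $Q$ of depth $d\ge1$ is the set of its points at distance at least $30d$ from $\partial Q$. The core of the root is the sphere. The cores of siblings are disjoint and lie in the core of their parent. So each point $x$ has a unique deepest cell whose core contains it. We call this cell the *owner* of $x$.

Suppose $d(x,x')<30$, and let $Q,Q'$ be the owners, with $Q'$ at least as deep as $Q$. We claim that $Q'$ is $Q$ or a child of $Q$. We may assume $Q'$ has depth $d'\ge1$. Then $x$ lies in $Q'$, at distance more than $30(d'-1)$ from $\partial Q'$. Hence $x$ is in the core of the parent of $Q'$, and $Q$ is that parent or $Q'$ itself. This proves the claim.

**Sample points.** Let $e$ be a side of length $|e|$ on a circle of radius $r$, and let $\tau=1/(R\sin(r/R))$ be the angle subtended by a unit arc. Use polar coordinates about the center of the circle, with angles measured along $e$ from one endpoint. Take the points

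$$(r+i,\ j\tau),\qquad i,j\in\mathbb Z,\quad |i|\le31L,\quad -100L\le j\le|e|+100L.$$

Let $Z(e)$ be the union of these sets for the two endpoints. Every point within $30L$ of $e$ is within 1 of $Z(e)$, and $Z(e)$ lies within $O(L)$ of $e$.

If $Q$ is a leaf, let $Z(Q)$ be a 1-dense subset of $Q$ with $O(B^2)$ points, fixed on the model of its type. Otherwise let $Z(Q)$ be the union of the sets $Z(e)$ over the sides of the children of $Q$. A point owned by a non-leaf lies in a child but not in its core, and so is within $30L$ of one of these sides. In either case we can choose, for every $x$ with owner $Q$, a point $y(x)\in Z(Q)$ within 1 of $x$. Let $Y$ be the set of all $y(x)$. It is finite and 1-dense.

**Distances.** Let $Z^*(Q)$ be the union of $Z(Q)$ and the sets $Z(Q')$ over the children $Q'$ of $Q$. By the claim, two points of $Y$ at distance at most 20 lie in a common $Z^*(Q)$. Up to congruence, this set depends only on the type of $Q$. It therefore suffices to count short distances in one $Z^*(Q)$.

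This set consists of few points from leaves and few sets $Z(e)$, where $e$ is a side of a child or grandchild of $Q$. Call one of its points *exceptional* if it comes from a leaf, or lies within $100L^2$ of a vertex of a child or grandchild. There are few exceptional points, and each has few points of $Z^*(Q)$ within distance 20. They contribute few distances.

Now let $y\in Z(e)$ and $y'\in Z(e')$ be non-exceptional points at distance at most 20. Choose $z\in e$ within $O(L)$ of $y$, and let $U$ be the open ball of radius $L^2$ about $z$. Then $e'$ meets $U$, and $z$ is at least $10L^2$ from all the vertices in question, which include those of $Q$.

Tile $Q$ by its grandchildren and its leaf children. By Proposition 7(3), every tile containing $z$ coincides in $U$ with a cap that has $z$ on its boundary. If $z$ is interior to $Q$, there are exactly two such tiles, and their caps are complementary. If $z\in\partial Q$, there is one, and it coincides with $Q$ in $U$. In both cases the tile boundaries meet $U$ in a single circle. Hence $e$ and $e'$ lie on the same circle.

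The sets $Z(e)$ and $Z(e')$ thus have the same axis and the same angular step $\tau$. Each side subtends at most $\pi/2$, so only $O(1)$ angular differences between their points are compatible with distance at most 20. There are $O(L^2)$ pairs of radial coordinates. The pair $e,e'$ therefore contributes few distances, and there are few such pairs. $\square$

### 5.2 PROOF OF THEOREM 1

Put $\varepsilon=1/(\lambda+5)$ and $R=\varepsilon/h$. Let $X$ be a maximal 1-separated subset of $Y$. It is 2-dense. The patch of $X$ within distance 10 of a point $x\in X$ has $O(1)$ points, and all their mutual distances are at most 20. These distances determine the patch up to an isometry. Hence there are few patches up to rotation.

For each $x\in X$ choose another point $x^+\in X$ within distance 5. Let $g_x$ be the rotation that sends the north pole to $x$ and a fixed tangent direction toward $x^+$. Fix an $\varepsilon$-dense set $Z$ of $O(\lambda^2)$ points in the ball of radius 2 about the north pole. Let $\mathcal V$ be a maximal $\varepsilon$-separated subset of $\bigcup_xg_xZ$. It is $2\varepsilon$-dense. At each point of $\mathcal V$, choose the gauge to point toward another grid point within $5\varepsilon$.

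The table of $p\in\mathcal V$, for stencil radius $\lambda\varepsilon$, is determined by the grid points within distance 1 of $p$ and the gauge choices among them. If $p\in g_xZ$, all these points belong to
$$\bigcup_{x'\in X,\ d(x,x')\le5}g_{x'}Z .$$
This set has $O(\lambda^2)$ points. It is determined by the patch at $x$ and by $O(1)$ choices of the points $x'^+$. Each patch thus gives rise to a number of tables bounded in terms of $\lambda$ alone.

Rescale the sphere to radius 1. Then $\mathcal V$ is an $(h,2)$-grid, and $L=O(\log N)$. $\square$

## 6 THE LOWER BOUND

*Proof of Theorem 2.* Constants here depend on $\lambda$ and $\mu$. Take a spherical Delaunay triangulation of the grid. Its triangles have circumradius at most $\mu h$, and sides between $h$ and $2\mu h$. Their angles are therefore bounded below, and the vertex degrees are bounded. Each triangle lies in the stencil of each of its vertices.

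Fix a matching of every stencil to a template, and choose one vertex of each triangle. Label the triangle by the template at that vertex and the three template points matched to the triangle. Label each corner by this label together with its own template point. There are $n=O(k)$ corner labels. Corresponding sides of equally labeled triangles differ by $O((\eta+h^2)h)$. So equally labeled corners have angles that differ by $O(\eta+h^2)$.

Introduce a variable $x_c$ for each corner label, and consider the system

$$\sum_{\text{corners of }\Delta}x_c=1\quad\text{for each triangle }\Delta,\qquad\sum_{\text{corners at }p}x_c=2\quad\text{for each vertex }p. \tag{3}$$

Write it as $Mx=\mathbf b$. It has no solution. Summing the two families of equations would show that there are $2N$ triangles, whereas Euler's formula gives $2N-4$.

The system does have an approximate solution. Let $\pi x_c$ be the angle of one corner with label $c$. The true angles sum to $2\pi$ at each vertex and to $\pi+O(h^2)$ in each triangle. Hence
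$$E:=\|\mathbf b-Mx\|_\infty=O(\eta+h^2).$$

Let $r\le n$ be the rank of $M$. Since (3) is inconsistent, the integer matrix $[M\mid\mathbf b]$ has a nonzero minor of size $r+1$, and this minor uses the column $\mathbf b$. On the chosen rows, its other $r$ columns span all columns of $M$. The minor is therefore unchanged when $\mathbf b$ is replaced by $\mathbf b-Mx$.

The rows of $M$ have Euclidean norm at most a constant $D$. Expanding along the last column and applying Hadamard's inequality gives
$$1\le(r+1)D^rE.$$
Thus $\eta+h^2\ge e^{-O(k)}$, which proves the theorem. $\square$

When $\eta=0$, this proof works just as well with triangles labeled by their congruence classes. Together with Theorem 1, it gives a statement about geodesic domes. Among Delaunay triangulations of $(h,2)$-grids, the least possible number of triangle shapes is $\Omega(\log N)$ and $(\log N)^{O(1)}$.

## 7 CONCLUSION

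For filters with a bounded number of neighbors and radius at least twice the covering radius, the least number of distinct tables on a quasi-uniform spherical grid is $(\log N)^{\Theta(1)}$. Curvature thus rules out a bounded number of tables, but it permits far more exact sharing than global symmetry provides. We have not determined the exponent, and the constants of our construction put it beyond practical resolutions. It remains open whether $O(\log N)$ tables suffice, and whether a variant of the construction improves on ring grids at the sizes used in applications.

## A SPHERICAL GEOMETRY

### A.1 CHARTS

We use three elementary facts on the sphere of radius $R$.

In a gnomonic chart, great circles are straight lines. Within distance $O(b)$ of the center, the metric is Euclidean up to a factor $1+O(b^2/R^2)$. Moving the center within this region changes the coordinates by a Euclidean motion, up to an error $O(b^3/R^2)$.

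An arc of length $O(b)$ and radius at least $r$ stays within $O(b^2/r)$ of its geodesic chord. Its direction stays within $O(b/r)$ of that of the chord.

In the coordinates $(t,y)$ of Section 4.2, the metric is Euclidean up to a factor $1+O(y^2/R^2)$. The great circles other than meridians are exactly the graphs of the functions in
$$\mathcal E=\operatorname{span}\{\cos(t/R),\ \sin(t/R)\}.$$

### A.2 PROOF OF LEMMA 6

**The third circle.** Put $\ell=b-2H$, $t_+=H-\ell$ and $t_-=H+2\ell$. The functions

$$s_+(t)=R\sin\frac{t-t_+}R,\qquad s_-(t)=R\sin\frac{t_--t}R$$

form a basis of $\mathcal E$. For large $b$, and within a relative error of $10^{-3}$, we have $s_+(0)=s_-(b)\approx\ell$ and $s_+(b)=s_-(0)\approx2\ell$. Define $a_\pm$ by

$$a_+s_+(0)+a_-s_-(0)=w,\qquad a_+s_+(b)+a_-s_-(b)=w'.$$

Since $|w'/w-1|\le1/100$, solving gives $0.31w\le a_\pm\ell\le0.36w$. The four numbers $u$ of the lemma are $a_\pm s_\pm(0)$ and $a_\pm s_\pm(b)$. They lie in $[w/4,w]$ and depend only on the data and $R$.

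Let the long sides lie on the graphs of $f,g\in\mathcal E$, with $f<g$ on the strip. On $[t_+,t_-]$ both functions are $O(w)$ and have slope $O(w/b)$. The values of $g-f$ at $0$ and $b$ are $w$ and $w'$, up to $O(w^2/b)$. Hence

$$g-f=a'_+s_++a'_-s_-,\qquad a'_\pm=a_\pm+O(w^2/b^2).$$

Let $\Gamma$ be the great circle $y=f+a'_+s_+=g-a'_-s_-$. Within the strip it runs between the long sides. It meets the graph of $f$ at a point $p_+$ with $t=t_+$, and that of $g$ at a point $p_-$ with $t=t_-$. The crossing angles are $\alpha_\pm=a'_\pm(1+O(w^2/b^2))$. In particular $\alpha_\pm\ge1/R$.

**Rounding the angles.** Let $\nu_f,\nu_g,\nu$ be the unit normals, on the side $y>0$, of the planes of the two long sides and of $\Gamma$. Then $\alpha_+$ and $\alpha_-$ are the distances on the unit sphere from $\nu$ to $\nu_f$ and to $\nu_g$.

As functions of $\nu$, these distances have unit gradients in the plane $\nu^\perp$. The gradients are perpendicular to $p_+$ and $p_-$ respectively, because $p_+$ is parallel to $\nu\times\nu_f$ and $p_-$ to $\nu\times\nu_g$. The lines they span therefore meet at the angle $d(p_+,p_-)/R$, which lies in $[1/R,1/10]$.

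So the map $\nu\mapsto(\alpha_+,\alpha_-)$ has an inverse Jacobian of norm $O(R)$. Its second derivatives are $O(1/\alpha_\pm)=O(R)$. By the quantitative inverse function theorem, it has an $O(R)$-Lipschitz local inverse on a ball of radius $\Omega(R^{-3})$.

Since $\delta\le R^{-10}$, we can round both angles to multiples of $\delta$ by moving $\nu$ a distance $O(R\delta)$. This moves $\Gamma$ by $O(R^2\delta)$ and the points $p_\pm$ by $O(R^3\delta)$. Both are negligible compared with $w^2/b\ge1/R$. From now on we use the rounded circle.

**The pieces.** Take the fan of length $\ell$ with apex $p_+$ between the graph of $f$ and $\Gamma$. Take also the fan of length $\ell$ with apex $p_-$ between $\Gamma$ and the graph of $g$. Both are wide, because $\alpha_\pm\ell\ge0.3w\ge\ell^\gamma/10$.

The rays of these fans have slope $O(w/b)$, so distance from the apex equals $|t-t_\pm|+O(w^2/b)$. The arcs of both fans therefore lie within $O(w^2/b)$ of the lines $t=H$ and $t=b-H$. The short sides of the strip lie within $O(w^2/b)$ of $t=0$ and $t=b$, and $\Gamma$ crosses each of them once. Hence the fans lie in the strip and leave four cells, two at each end.

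Along a $t$-interval of length $H\le2w$, each of the three great circles changes its $y$-coordinate by $O(w^2/b)$. The vertices of each remaining cell are thus within $O(w^2/b)$ of those of a $u\times H$ rectangle. Passing to a gnomonic chart adds an error $O(w^3/R^2)$, which is smaller. The total is below $1/(uH)$, since
$$uH\cdot w^2/b\le2w^4/b\le2b^{-1/3}.$$

Finally, $u$ and $H$ lie between $b^\gamma/8$ and $b^{1/6}$. So the format is balanced, and every side has radius at least $\ell\ge\max(u,H)^5$. $\square$

## B VERIFICATION OF THE RULES

**(R2).** Take the bisector of the fan as equator, with the apex at $t=0$. The long sides are $y=\pm W(t)/2$, where
$$W(t)=2R\tan(\alpha/2)\sin(t/R).$$
On $[\ell,2\ell]$ we have $\alpha\ell/2\le W\le3\alpha\ell$ and $0\le W'/W\le1/\ell$.

Cut at the partial sums given by Lemma 5, and leave the remainder in the last piece. A piece that starts at $t$ and has nominal length $b$ receives the data $(b,w,w')=(b,W(t),W(t+b))$. Here $\ell/(2L^{20})<b\le2\ell/L^{20}$. Thus $b\le R/100$ and $w'/w=1+O(L^{-20})$. Since $\ell\ge B$, we also have

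$$b^\gamma\le\frac{2\ell^\gamma}{L^2}\le\frac{\ell^\gamma}{40L}\le w\le\ell^\gamma\le b^{1/6}.$$

The vertices on the cuts are exactly in position. Those at the two ends of the fan are displaced by $O(\alpha^2\ell+2^{-m})=O(w^2/\ell)$, which is less than $w^2/b$. The short sides have radius at least $\ell\ge b$. Each piece is therefore a strip.

**(R3).** For a box of format $(a,b)$ we have $b^5\le2R$. By Appendix A.1, curvature and changes of chart cause errors of $O(b^{-3})$ in position and $O(b^{-4})$ in direction.

Let $a_i,b_j\in\mathcal D$ be the terms given by Lemma 5, and again leave the remainders in the last pieces. Each piece has its vertices within $O(1/(ab))$ of those of an $a_i\times b_j$ rectangle. This is within the allowed error, because $a_ib_j\le4ab/L^{21}$. The radius condition is inherited from the parent. The format is balanced, because

$$a_i\ge\frac{b^\gamma}{8L}\ge\frac{2b^\gamma}{L^2}\ge b_j^\gamma,\qquad b_j\ge\frac b{2L^{20}}\ge b^\gamma\ge a_i^\gamma .$$

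**(R4).** Since $a\ge H$, we have $H/4\le a'\le a/2$. By the estimates just given, the vertices of a plate are within $O(b^{-3})$ of those of an $a'\times(b-2H)$ rectangle. So the plate is a box, and it satisfies the inequality required of raw boxes.

Put $\epsilon=1/(ab)$. The sides of the parent are within $O(\epsilon)$ of those of its rectangle, and its long sides have the correct direction up to $O(\epsilon/b)$. Every point constructed in (R4) before the use of Lemma 6 is therefore within $O(\epsilon)$ of the corresponding point for the exact rectangle.

The four cells at the ends of the plates are allowed the much larger error $1/(a'H)\ge b^{0.9}\epsilon$, and they inherit the radius condition. Their format is balanced. Indeed, if $a'\ge H$ then $H=b^\gamma\ge(a')^\gamma$, and otherwise $a'\ge H/4\ge H^\gamma$.

Finally, take the center line of the rectangle as equator. The region between the two extended lines has geodesic long sides, and short sides of radius at least $b^5$. Its vertex error is $O(\epsilon)\le w^2/b$. It is therefore a strip with data $(b,w,w)$.

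## C FINITE PRECISION

*Proof of Theorem 3.* If $\eta$ is at most a large multiple of $h$, depending on $\lambda$, then Theorem 1 gives the result. Otherwise, fix a large absolute constant $A$ and a small constant $c=c(\lambda)$. Choose an integer $n$ such that $h_1=Anh$ lies in $[c\eta/2,c\eta]$. We may assume that $n$ is as large as needed in terms of $\lambda$.

Take the $(h_1,2)$-grid of Theorem 1 with stencil radius $4h_1$, and triangulate the faces of its convex hull. The triangles have sides comparable to $h_1$ and angles bounded below. Each vertex star lies in a stencil, so there are $O(\log^C(1/h_1))$ stars up to rotation. Cut each triangle into $n^2$ congruent triangles, and project all vertices radially to the sphere. Call the resulting set $\mathcal V$, and write $\tilde p$ for the point of the hull that projects to $p$.

For each coarse vertex $z$, let $\phi_z$ be its piecewise linear hat function, carried to the sphere by the projection. It is $O(1/h_1)$-Lipschitz, and on $\mathcal V$ its values are multiples of $1/n$. Distinct points of $\mathcal V$ differ in some $\phi_z$, so they are $\Omega(h_1/n)$ apart. For large $A$, the set $\mathcal V$ is thus an $(h,\mu_0)$-grid with $\mu_0\ge2$ absolute.

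Given $p\in\mathcal V$, choose $z$ with $\phi_z(p)\ge1/3$. Since $n$ is large, $\mathcal N(p)$ lies in the star of $z$. If $z_i$ are the coarse neighbors of $z$, then for $q\in\mathcal N(p)$,

$$\tilde q-\tilde p=\sum_i\big(\phi_{z_i}(q)-\phi_{z_i}(p)\big)(z_i-z).$$

Each coefficient is $1/n$ times an integer of size $O(\lambda)$. For a given star, the set of these differences therefore has a number of possibilities bounded in terms of $\lambda$.

Project this set orthogonally to the tangent plane at $z$, and divide by $h$ to obtain a template. In the frame transported from $z$ to $p$, the vector $v_{pq}$ differs from the projection of $\tilde q-\tilde p$ by $O(h_1\cdot\lambda h)$. For small $c$ this is at most $\eta h$. Since $h_1$ is comparable to $\eta+h$, with constants depending on $\lambda$, the number of templates is as claimed. $\square$

## D HIGH-ORDER QUADRATURE

*Proof of Corollary 4.* We follow the approach of Kicanaoglu et al., who interpolate and then integrate, but use standard local polynomial reproduction (Wendland, 2005) in place of their Gaussian interpolation.

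Put $F_p(v)=\rho_{\rm in}(r_{p\leftarrow q_v})f(q_v)$. Let $P_p$ be the least-squares polynomial of degree less than $s$ fitted to $F_p$ at the points $v_{pq}$. The output at $p$ is $\int K(v)P_p(v)\,dv$.

For small $h$, the points $v_{pq}$ are $5h$-dense in the disc of radius $\lambda h$. On this disc, Markov's inequality gives $\|\nabla P\|_\infty\le s^2\|P\|_\infty/(\lambda h)$ for every polynomial $P$ of degree less than $s$. With $\lambda=10s^2$, it follows that
$$\|P\|_\infty\le2\max_q|P(v_{pq})|.$$
The fit is therefore unique, and its supremum is at most $2|\mathcal N(p)|^{1/2}$ times that of the data.

The fit is linear in the data and depends only on the table, so the scheme has the form (2). It commutes with rotations of $v$ and with linear maps of the values. Together with the constraint on $K$, this gives exact gauge equivariance.

Taylor's theorem along the geodesics from $p$ shows that $F_p$ is within $(\lambda h)^s\|\nabla^sf\|_\infty/s!$ of a polynomial of degree less than $s$. The fit reproduces this polynomial, and $|\mathcal N(p)|=O(\lambda^2)$. Hence $\|P_p-F_p\|_\infty\le A_sh^s\|\nabla^sf\|_\infty$. Integrating against $K$ completes the proof. $\square$
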